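\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Newton-Tangent method for the positive ground state of discrete Gross-Pitaevskii equations with gap-free logarithmic complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite differences turn the repulsive, non-rotating Gross-Pitaevskii equation (GPE) into an eigenvector-nonlinear problem $\beta u^3+Bu=\lambda u$, $u^Tu=1$. Here $\beta>0$, and $B$ is a symmetric irreducible nonsingular $M$-matrix of order $n$ with nonnegative row sums. Let $b$ be a known upper bound for the ground state eigenvalue and let $\Theta=nb/\beta$. We replace the bisection in the Newton-Bisection iteration of Huang and Yang by a safeguarded tangent step. The new iteration decreases monotonically to the ground state. It finds the density with $\ell^1$ error $\eps$, and the eigenvalue with relative error $\eps$, in at most $5+2\log_2(\Theta^2/\eps)$ iterations of four linear solves each. No spectral gap, matrix norm or lower bound for the ground state enters this count. With exact solves, the count is also at most $O(\log(2\kappa\Theta))+\log_2\log_2(1/\eps)$, where $\kappa$ is a condition number. On the unit cube in dimension at most three, with a bounded nonnegative potential, both bounds are uniform in the mesh size. An inexact version gives a randomized algorithm whose arithmetic cost is nearly linear in the number of nonzero entries of $B$.

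\medskip\noindent\textbf{Keywords:} Gross-Pitaevskii equations; Nonlinear eigenvalue; Ground state; Newton method; Computational complexity

\noindent\textbf{Mathematics Subject Classification:} 65H17, 49M15, 65N25
\end{abstract}

\section{Introduction}
A non-rotating Bose-Einstein condensate at very low temperature is modelled by the Gross-Pitaevskii equation (GPE), see \cite{BC}. For an interaction strength $\beta_0>0$ and a trapping potential $V\ge0$, its ground state minimizes
\[
\int\Big(|\nabla u|^2+V|u|^2+\frac{\beta_0}{2}|u|^4\Big)dx\qquad\text{subject to}\qquad\int|u|^2dx=1,
\]
and therefore solves $-\Delta u+Vu+\beta_0|u|^2u=\lambda u$. After a finite difference discretization one obtains the nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv)
\begin{equation}\label{nepv}
\beta u^3+Bu=\lambda u,\qquad u^Tu=1,
\end{equation}
where $u\in\mathbb R^n$, the power is taken entrywise, $\beta>0$, and $B$ is a symmetric irreducible nonsingular $M$-matrix with nonnegative row sums. Problem \eqref{nepv} has a single positive solution $(u_*,\lambda_*)$, the discrete ground state. Our question is how many linear systems must be solved to compute it.

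Many algorithms are available, among them the normalized gradient flow \cite{BD} and the regularized Newton method \cite{WWB}; a survey is given in \cite{HJ}. Convergence to the ground state from positive initial data has been proved for the energy-adaptive Sobolev gradient flow \cite{HP,HLP}, the damped $J$-method \cite{AHP} and, recently, a splitting method \cite{LZZ}. The rates known for such methods are local and depend on the spectrum of a linearized operator, see \cite{HJ,LZZ,ZZ}. The Newton-Noda iteration \cite{Liu,DL,HY} preserves positivity and is locally quadratically convergent. For the linear Perron problem, gap-free algorithms of nearly linear cost were found in \cite{AJSS}.

The closest earlier work is that of Huang and Yang \cite{HY}. Choi et al.\ \cite{CKMS} had shown that, for fixed $\lambda$, Newton's method for $\beta u^3+Bu=\lambda u$ decreases monotonically to the positive solution $u(\lambda)$ when started suitably far above it. The Newton-Bisection iteration (NBI) of \cite{HY} places this method inside a bisection for $u(\lambda)^Tu(\lambda)=1$. Up to problem-dependent constants inside the logarithms, the analysis in \cite{HY} bounds the number of linear systems for accuracy $\eps$ by
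\begin{equation}\label{old}
\log_2(1/\eps)\,\big(l_0+\log_2\log_2(1/\eps)\big).
\end{equation}
The number $l_0$ contains the factors $\lambda_{\max}(B)$ and $(\min_i u_i(\lambda))^{-4}$. The first grows under mesh refinement, and the second can be exponentially large in a trap.

We propose a Newton-Tangent iteration (NTI) that uses linear systems of the same form. Like NBI, it needs an upper bound $b\ge\lambda_*$. With $\Theta=nb/\beta$, it solves at most
\begin{equation}\label{new}
4\min\Big\{5+2\log_2\frac{\Theta^2}{\eps},\ \ 34+8\log_2(\kappa\Theta^2)+\log_2\log_2\frac1\eps\Big\}
\end{equation}
systems exactly and returns a vector with $\sum_i|u_i^2-u_{*,i}^2|\le\eps$, for any $0<\eps\le1/2$ (Theorems \ref{thm:main} and \ref{thm:quad}). Here $\kappa$ is a condition number of the Jacobian at the ground state. Thus $l_0$ disappears, and for a fixed problem the growth in $\eps$ drops from $\log\cdot\log\log$ to $\log\log$. The first bound in \eqref{new} depends on $B$ only through $b$. It also survives inexact solves, which leads to a randomized algorithm of nearly linear arithmetic cost (Theorem \ref{thm:linear}). To our knowledge, no bound of the form \eqref{new} was known for \eqref{nepv}.

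The proof rests on three estimates. A computable duality gap falls by a factor of five in every Newton step. A tangent step for the mass $u(\lambda)^Tu(\lambda)$, corrected by this gap, never passes $\lambda_*$, even though $u(\lambda)$ is known only approximately. Finally, the product of the excess mass and the computed slope contracts at every tangent step. This product is the potential used by Radzik for the exact scalar Newton-Dinkelbach method \cite{Rad}, see also \cite{DKNV}. Our test functions come from the uniqueness argument of Brezis and Oswald \cite{BO} and from the convexity of the energy in the density \cite{LSY}.

Section \ref{sec:pre} fixes the scaling and collects basic facts. Section \ref{sec:newton} studies the Newton iteration for fixed $\lambda$. Section \ref{sec:NTI} introduces NTI and proves the complexity bounds. Section \ref{sec:ex} treats two examples, which show mesh independence and sharpness, and Section \ref{sec:con} concludes.

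\section{Preliminaries}\label{sec:pre}
Products, quotients, powers and inequalities of vectors are understood entrywise, $\one=[1,\dots,1]^T$, and $\preceq$ is the semidefinite order. We use the averaged inner product and norms
\[
\ip xy=\frac1n x^Ty,\qquad \|x\|_p^p=\frac1n\sum_i|x_i|^p,\qquad \|x\|=\|x\|_2,
\]
so that $\|x\|_1\le\|x\|\le\|x\|_4$. A symmetric nonsingular $M$-matrix is a positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise positive when it is irreducible \cite{Var}.

Throughout, $n\ge2$, $\beta>0$, $0<\eps\le1/2$, and $B$ is a symmetric irreducible nonsingular $M$-matrix with $B\one\ge0$. The last condition can always be arranged by adding a multiple of $I$, which shifts $\lambda_*$ by the same amount.

\begin{lemma}[\cite{CKM,CKMS,HYY}]\label{lem:known}
For each $\lambda>\lambda_{\min}(B)$, the equation $\beta u^3+Bu=\lambda u$ has exactly one positive solution $u(\lambda)$, which is continuous and increasing in $\lambda$. Problem \eqref{nepv} has exactly one positive solution $(u_*,\lambda_*)$. It satisfies $\lambda_*>\lambda_{\min}(B)$, and $u_*$ minimizes $x^TBx+\frac\beta2\sum_ix_i^4$ subject to $x^Tx=1$.
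\end{lemma}

Since $\lambda_*=u_*^TBu_*+\beta\sum_iu_{*,i}^4$, every $x$ with $x^Tx=1$ provides an upper bound
\begin{equation}\label{b}
\lambda_*\le2x^TBx+\beta\sum_ix_i^4 .
\end{equation}
Fix any $b\ge\lambda_*$. From now on $B$, $\lambda$ and $u$ stand for the scaled quantities $B/b$, $\lambda/b$ and $\sqrt{\beta/b}\,u$. Then \eqref{nepv} becomes
\begin{equation}\label{scaled}
r(u,\lambda):=Bu+u^3-\lambda u=0,\qquad \|u\|^2=m:=\frac1\Theta=\frac{\beta}{nb},
\end{equation}
with $\lambda_*\le1$. We write
\[
J(u,\lambda)=B+3\diag(u^2)-\lambda I,\quad E(y)=\ip y{By}+\tfrac12\|y\|_4^4,\quad E_\lambda(y)=E(y)-\lambda\|y\|^2 .
\]

\begin{definition}
A pair $(u,\lambda)$ is \emph{admissible} if $0<u\le\one$, $\lambda_*\le\lambda\le1$ and $r(u,\lambda)\ge0$. For such a pair we abbreviate $r=r(u,\lambda)$, $J=J(u,\lambda)$, and define the \emph{excess mass}, the \emph{gap} and the \emph{slope} by
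\[
M=\|u\|^2-m,\qquad g=g(u,\lambda)=\ip ur,\qquad q=\ip u{J^{-1}u}.
\]
\end{definition}

The pair $(\one,1)$ is admissible because $B\one\ge0$. For $u>0$ put
\[
D_u(\phi,\psi)=\frac1n\sum_{i<j}|B_{ij}|u_iu_j(\phi_i-\phi_j)(\psi_i-\psi_j),\qquad D_u(\phi)=D_u(\phi,\phi).
\]
Pairing the terms $(i,j)$ and $(j,i)$ gives the classical ground state representation $\ip{u\psi}{B(u\phi)}=D_u(\phi,\psi)+\ip{u\,Bu}{\phi\psi}$. Hence
\begin{align}
\ip{u\psi}{(B-\lambda I)(u\phi)}&=D_u(\phi,\psi)+\ip{ur-u^4}{\phi\psi},\label{id1}\\
\ip{u\psi}{J(u\phi)}&=D_u(\phi,\psi)+\ip{ur+2u^4}{\phi\psi}.\label{id2}
\end{align}
If $r(v,\lambda')=0$ and $e=u-v$, then expanding the cube gives
\begin{equation}\label{id3}
Je=r+(\lambda-\lambda')v+(2u+v)e^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
We have $m\le1$, and $(u(\lambda),\lambda)$ is admissible for $\lambda_*\le\lambda\le1$. Every admissible pair satisfies:
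\begin{enumerate}
\item[(a)] $J\succeq2\diag(u^2)$, $J^{-1}>0$, and $\|u\|^4/(g+2\|u\|^2)\le q\le1/2$;
\item[(b)] $u\ge u(\lambda)\ge u_*$, $\ \|u-u_*\|^2\le\|u^2-u_*^2\|_1=M$, and $\lambda-\lambda_*\le\lambda_*M/m$;
\item[(c)] $E_\lambda(y)\ge\frac12\|y^2-u^2\|^2-\frac12\|u\|_4^4$ for all $y\in\mathbb R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the comparison principle: if $u,v>0$ and $r(u,\lambda)\ge0\ge r(v,\lambda)$, then $u\ge v$. Otherwise $t=\max_jv_j/u_j>1$. At a maximizing index $i$ we have $(Bv)_i\ge t(Bu)_i$, and therefore $r(v,\lambda)_i/v_i>r(u,\lambda)_i/u_i\ge0$, a contradiction. Comparison with $\sqrt\lambda\,\one$ now gives $u(\lambda)^2\le\lambda\one$, which proves the first sentence.

By \eqref{id2}, $J\succeq2\diag(u^2)$. So $J$ is an irreducible nonsingular $M$-matrix and $q\le1/2$. The Cauchy-Schwarz inequality gives $\|u\|^4\le q\ip u{Ju}=q(g+2\|u\|_4^4)$, and (a) follows from $u\le\one$.

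Comparison gives $u\ge u(\lambda)\ge u_*$, and with it the statements on $M$. For $t^2=\lambda/\lambda_*$ we have $r(tu_*,\lambda)=tu_*\big((t^2-1)u_*^2-(\lambda-\lambda_*)\one\big)\le0$. Thus $u\ge tu_*$ and $M\ge(t^2-1)m$, which completes (b).

Finally, \eqref{id1} with $\phi=\psi=y/u$ gives $\ip y{(B-\lambda I)y}\ge-\ip{u^2}{y^2}$. This is (c).
\end{proof}

Since $g=E_\lambda(u)+\frac12\|u\|_4^4$, part (c) shows that $g$ is a duality gap for the minimization of $E_\lambda$.

\section{The Newton iteration for the unconstrained NEPv}\label{sec:newton}
The Newton step for $r(\cdot,\lambda)=0$ at an admissible pair is
\begin{equation}\label{newton}
J(u,\lambda)u^+=2u^3 .
\end{equation}
We write $z=u-u^+=J^{-1}r$ and $\nu=\ip r{J^{-1}r}$. The monotonicity in part (a) of the next theorem is due to Choi et al.\ \cite{CKMS}. Part (b) is the global rate that takes the place of $l_0$ in \eqref{old}.

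\begin{theorem}\label{thm:newton}
Let $(u,\lambda)$ be admissible and let $g^+=g(u^+,\lambda)$. Then:
\begin{enumerate}
\item[(a)] $(u^+,\lambda)$ is admissible, $u^+\le u$, and $\nu\le g$;
\item[(b)] $g^+\le g/5$;
\item[(c)] $g^+\le3\|uz\|^2\le\frac32\nu$ and $g^+\le\frac49$;
\item[(d)] for $e=u-u(\lambda)$ and $e^+=u^+-u(\lambda)$, we have $\ip{e^+}{Je^+}\le\frac92\|e\|_4^4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $J^{-1}>0$, we have $u^+>0$ and $0\le z<u$. Hence $\nu=\ip rz\le g$. Also $r(u^+,\lambda)=(2u+u^+)z^2\ge0$. This proves (a). With $w=z/u$, whose entries lie in $[0,1)$, we obtain
\begin{equation}\label{gplus}
g^+=\ip{u^4}{w^2(3-w)(1-w)} .
\end{equation}
Part (c) follows from \eqref{gplus}, from $2\|uz\|^2\le\ip z{Jz}=\nu$, and from $w^2(1-w)\le4/27$.

For (b), use \eqref{id2} with $\phi=w$ and $\psi=1/(1-w)$. As $J(uw)=r$,
\[
D_u(w,\psi)+2\ip{u^4}{w\psi}=\ip{ur}{(1-w)\psi}=g .
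\]
Since $\psi$ is an increasing function of $w$, we have $D_u(w,\psi)\ge0$, and so $\ip{u^4}{w/(1-w)}\le g/2$. The function $t(3-t)(1-t)^2$ has derivative $(1-t)(4t^2-11t+3)$. Its maximum on $[0,1]$ is attained at $t=(11-\sqrt{73})/8$ and equals $0.397\ldots<2/5$. Thus \eqref{gplus} yields $g^+\le\frac25\ip{u^4}{w/(1-w)}\le g/5$.

For (d), identity \eqref{id3} gives $Je^+=(2u+u(\lambda))e^2\le3ue^2$. Since $e^+\ge0$,
\[
\ip{e^+}{Je^+}\le3\|ue^+\|\,\|e\|_4^2\le\tfrac3{\sqrt2}\ip{e^+}{Je^+}^{1/2}\|e\|_4^2 .\qedhere
\]
\end{proof}

We next ask what an admissible pair reveals about the mass function $f(\lambda)=\|u(\lambda)\|^2$. The first lemma looks to the left of $\lambda$, and the second to the right.

\begin{lemma}\label{lem:left}
Let $(u,\lambda)$ be admissible, let $\lambda_*\le\lambda'\le\lambda$, and put $v=u(\lambda')$ and $x=(u^2-v^2)/u$. Then $0\le u-v\le x$ and
\begin{equation}\label{left1}
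\ip x{Jx}\le3g+2(\lambda-\lambda')\ip ux .
\end{equation}
In particular,
\begin{equation}\label{left2}
M^2\le q\big(3g+2(\lambda-\lambda_*)M\big).
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:known} and \ref{lem:basic}, $s=v/u$ has entries in $(0,1]$, so $0\le u-v\le x$. Put $\chi=1-s^2$, so that $x=u\chi$. Apply \eqref{id1} with $\phi=s$ and $\psi=\chi/s=1/s-s$, and insert $(B-\lambda I)v=(\lambda'-\lambda)v-v^3$. The result is
\[
-D_u(s,\psi)+\ip{u^4}{\chi^2}=\ip{ur}\chi+(\lambda-\lambda')\ip ux .
\]
For all $i,j$,
\[
-(s_i-s_j)(\psi_i-\psi_j)=(s_i-s_j)^2\Big(1+\frac1{s_is_j}\Big)\ge2(s_i-s_j)^2\ge\tfrac12(\chi_i-\chi_j)^2 .
\]
Hence $D_u(\chi)+2\ip{u^4}{\chi^2}\le2g+2(\lambda-\lambda')\ip ux$. Adding $\ip{ur}{\chi^2}\le g$ and using \eqref{id2} gives \eqref{left1}. For $\lambda'=\lambda_*$ we have $\ip ux=M$, and \eqref{left2} follows from $\ip ux^2\le q\ip x{Jx}$.
\end{proof}

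\begin{lemma}\label{lem:right}
Let $(u,\lambda)$ and $(\bar u,\lambda+\delta)$ be admissible with $\delta>0$, and let $g,q$ belong to $(u,\lambda)$. Then
\[
\delta^2q\le\tfrac\delta2\big(\|\bar u\|^2-\|u\|^2\big)+2g .
\]
\end{lemma}
\begin{proof}
By the implicit function theorem, $u(t)$ is smooth on $[\lambda_*,1]$ with $u'(t)=J(u(t),t)^{-1}u(t)$. So $f'(t)$ is twice the slope of the pair $(u(t),t)$. Let $P(t)=\frac12\|u(t)\|_4^4$. From $J(u(t),t)u(t)=2u(t)^3$ we get $P'=f$.

The gap of $(u(t),t)$ is zero. Therefore \eqref{left1} and the Cauchy-Schwarz inequality give $f(t)-f(\lambda)\le(t-\lambda)f'(t)$ for $t\ge\lambda$. This says that $\frac{t-\lambda}2(f(t)+f(\lambda))-\int_\lambda^tf$ is nondecreasing in $t$. Consequently,
\begin{equation}\label{trap}
P(\lambda+\delta)-P(\lambda)\le\tfrac\delta2\big(f(\lambda+\delta)+f(\lambda)\big)\le\tfrac\delta2\big(\|\bar u\|^2+\|u\|^2\big).
\end{equation}

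Now let $\phi=(J^{-1}u)/u>0$ and $y=u\sqrt{1+2\delta\phi}$. By the definition of $q$ and by \eqref{id2},
\[
q=\ip{u^2}\phi=D_u(\phi)+\ip{ur+2u^4}{\phi^2}.
\]
The map $t\mapsto\sqrt{1+2\delta t}$ is $\delta$-Lipschitz on $[0,\infty)$, so $D_u(y/u)\le\delta^2D_u(\phi)$. Using \eqref{id1}, we find
\begin{align*}
E_{\lambda+\delta}(y)&\le\delta^2D_u(\phi)+\ip{ur-u^4}{1+2\delta\phi}+\tfrac12\ip{u^4}{(1+2\delta\phi)^2}-\delta\|u\|^2-2\delta^2q\\
&=g+\ip{ur}{2\delta\phi-\delta^2\phi^2}-\tfrac12\|u\|_4^4-\delta\|u\|^2-\delta^2q\\
&\le2g-P(\lambda)-\delta\|u\|^2-\delta^2q .
\end{align*}
The last step uses $2t-t^2\le1$ and $u\ge u(\lambda)$. On the other hand, Lemma \ref{lem:basic}(c) for the pair $(u(\lambda+\delta),\lambda+\delta)$ gives $E_{\lambda+\delta}(y)\ge-P(\lambda+\delta)$. Combining these two bounds with \eqref{trap} proves the lemma.
\end{proof}

\section{The Newton-Tangent iteration}\label{sec:NTI}
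If $u=u(\lambda)$, the tangent step for $f(\lambda)=m$ is $\lambda\mapsto\lambda-M/(2q)$. By \eqref{left2}, the corrected value $\lambda-M/(2q)+3g/(2M)$ is an upper bound for $\lambda_*$ at every admissible pair with $M>0$. Algorithm \ref{alg} takes this step whenever the correction is small.

\begin{algorithm}[htbp]
\caption{Newton-Tangent iteration (NTI) for \eqref{scaled}}\label{alg}
\begin{algorithmic}[1]
\State Set $u_0=\one$ and $\lambda_1=1$.
\For{$k=1,2,\dots$}
\State Apply three Newton steps \eqref{newton} with $\lambda=\lambda_k$ to $u_{k-1}$, and call the result $u_k$.
\State Compute the values $M_k,g_k,q_k$ of $M,g,q$ at $(u_k,\lambda_k)$. Put $\bar M_k=\max\{M_k,\eps m\}$.
\If{$100g_kq_k>\bar M_k^2$} $\lambda_{k+1}=\lambda_k$
\ElsIf{$M_k\le\eps m$} stop and return $(u_k,\lambda_k)$
\Else{} $\lambda_{k+1}=\lambda_k-\dfrac{M_k}{2q_k}+\dfrac{3g_k}{2M_k}$
\EndIf
\EndFor
\end{algorithmic}
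\end{algorithm}

Each iteration solves four linear systems. We call $k$ \emph{accepted} if $100g_kq_k\le\bar M_k^2$, and \emph{final} if the algorithm stops there.

The \emph{inexact version} of NTI allows two kinds of error. A Newton step may return any $\tilde u\le u$ such that $(\tilde u,\lambda)$ is admissible and
\begin{equation}\label{inexact}
g(\tilde u,\lambda)\le g(u^+,\lambda)+\zeta,\qquad\zeta=(\eps m)^2/400 .
\end{equation}
Moreover, $q_k$ may be any number in $[q,1.1q]$. The exact version is a special case.

\subsection{Complexity analysis of NTI}
\begin{theorem}\label{thm:main}
In the exact and in the inexact version of NTI, all pairs $(u_k,\lambda_k)$ are admissible, and $u_k$ and $\lambda_k$ are nonincreasing. The algorithm stops at an index
\[
K\le5+2\log_2(\Theta^2/\eps).
\]
Its output satisfies
\[
u_K\ge u_*,\qquad\|u_K^2-u_*^2\|_1\le\eps m,\qquad\lambda_*\le\lambda_K\le(1+\eps)\lambda_* .
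\]
Furthermore, with $\hat u=\sqrt m\,u_K/\|u_K\|$ and $\ell=\lambda_Km-\frac12\|u_K\|_4^4$,
\[
\ell\le E(u_*)\le E(\hat u)\le\ell+\eps^2m .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: admissibility.} Newton steps preserve admissibility and do not increase $u$. If $k$ is accepted and not final, then $\bar M_k=M_k$ and
\[
\delta_k:=\lambda_k-\lambda_{k+1}=\theta_k\frac{M_k}{2q_k},\qquad\theta_k=1-\frac{3g_kq_k}{M_k^2}\in[0.97,1].
\]
By \eqref{left2} and $q_k\ge q$, we have $\delta_k\le\lambda_k-\lambda_*$. Also $r(u_k,\lambda_{k+1})=r(u_k,\lambda_k)+\delta_ku_k\ge0$. So $(u_k,\lambda_{k+1})$ is admissible, and the first assertion follows by induction. In particular, $M_k$ and $\bar M_k$ are nonincreasing and at most $1$.

Lemma \ref{lem:basic}(a) gives $q_k\le0.55$ and $\|u_k\|^4\le g_kq_k+2q_k\|u_k\|^2$. Since $\bar M_k\le\|u_k\|^2$, we obtain
\begin{equation}\label{qlow}
q_k\ge0.495\,m\qquad\text{for accepted }k .
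\end{equation}

\emph{Step 2: the distance between accepted indices.} Let $j$ be accepted and not final. Let $k>j$ be such that no index strictly between $j$ and $k$ is accepted, and put $l=3(k-j)$. Then $u_k$ arises from $u_j$ by $l$ Newton steps at $\lambda_k=\lambda_j-\delta_j$.

In the first of these steps the residual is $r(u_j,\lambda_j)+\delta_ju_j$ and the matrix is $J(u_j,\lambda_j)+\delta_jI\succeq J(u_j,\lambda_j)$. The triangle inequality and Theorem \ref{thm:newton}(a) therefore bound its value of $\nu$ by
\[
\sqrt\nu\le\sqrt{g_j}+\delta_j\sqrt{q_j}\le0.6\,M_j/\sqrt{q_j}.
\]
Apply Theorem \ref{thm:newton}(c) to this step and Theorem \ref{thm:newton}(b) to the other $l-1$ steps. With \eqref{inexact}, this gives
\begin{equation}\label{gk}
g_k\le2.7\cdot5^{-l}\,\frac{M_j^2}{q_j}+\frac54\zeta\le0.024\,\frac{M_j^2}{q_j},
\end{equation}
where the second inequality uses $l\ge3$, $\eps m<M_j$ and $q_j\le0.55$. Lemma \ref{lem:right}, applied to $(u_k,\lambda_k)$ and $(u_j,\lambda_j)$, gives
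\begin{equation}\label{key}
\frac{\delta_j^2q_k}{1.1}\le\frac{\delta_j}2(M_j-M_k)+2g_k .
\end{equation}
From \eqref{gk} and \eqref{key} we get $q_k\le1.1\,(\theta_j^{-1}+0.192\,\theta_j^{-2})\,q_j\le1.4\,q_j$. Using this bound for the first term of \eqref{gk} and $q_k\le0.55$ for the second, we arrive at
\begin{equation}\label{test}
100g_kq_k\le378\cdot5^{-l}\bar M_j^2+\tfrac15\bar M_k^2 .
\end{equation}
Inequality \eqref{test} also holds for $j=0$ if we put $\bar M_0=1$. Indeed, in that case Theorem \ref{thm:newton}(b),(c) give $g_k\le\frac{20}9\,5^{-l}+\frac54\zeta$, while $q_k\le0.55$.

If $k$ is not accepted, \eqref{test} forces $5^l<5^4(\bar M_j/\bar M_k)^2$. Since $\bar M_k\ge\eps m$, there is a next accepted index $j'$ after $j$. Taking $k=j'-1$ and using $\bar M_{j'-1}\ge\bar M_{j'}$, we find
\begin{equation}\label{wait}
j'-j\le\frac73+\frac23\log_5\frac{\bar M_j}{\bar M_{j'}} .
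\end{equation}
For $j'=j+1$ this inequality is trivial.

\emph{Step 3: the number of accepted indices.} Let $j<k$ be consecutive accepted indices, neither of them final. Put
\[
a=\frac{M_k}{M_j}\in(0,1],\qquad c=\theta_j\frac{M_kq_k}{M_jq_j}=\frac{2\delta_jq_kM_k}{M_j^2}.
\]
Multiply \eqref{key} by $4q_kM_k^2/M_j^4$ and use $g_kq_k\le M_k^2/100$. This yields
\[
\frac{c^2}{1.1}\le ca(1-a)+0.08a^4\le ca-(c-0.08)a^2 .
\]
If $c>0.08$, the right side is at most $c^2/(4(c-0.08))$. Hence $c\le0.355$ in all cases, and
\[
M_kq_k\le\tfrac38M_jq_j .
\]
By \eqref{qlow}, at every accepted non-final index the product $M_kq_k$ lies between $0.495\,\eps m^2$ and $0.55$. So there are at most $1.11+\log_{8/3}(\Theta^2/\eps)$ such indices, and the algorithm stops. Summing \eqref{wait} over $j=0$ and these indices, with $\bar M_K=\eps m$, gives
\[
K\le\frac73\Big(2.11+\log_{8/3}\frac{\Theta^2}\eps\Big)+\frac23\log_5\frac\Theta\eps\le5+2\log_2\frac{\Theta^2}\eps .
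\]

\emph{Step 4: accuracy.} The bounds for $u_K$ and $\lambda_K$ follow from Lemma \ref{lem:basic}(b) and $M_K\le\eps m$. Lemma \ref{lem:basic}(c) with $y=u_*$ gives $\ell\le E(u_*)$. By \eqref{qlow}, $g_K\le\eps^2m/49$. With $t^2=m/(m+M_K)$ and $\|u_K\|_4^4\le m+M_K$, we conclude that
\[
E(\hat u)-\ell=t^2g_K+\tfrac12(1-t^2)^2\|u_K\|_4^4\le\frac{\eps^2m}{49}+\frac{M_K^2}{2m}\le\eps^2m .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:units}
In the variables of \eqref{nepv}, the output is $u=\sqrt{b/\beta}\,u_K$ and $\lambda=b\lambda_K$. It satisfies $\sum_i(u_i-u_{*,i})^2\le\sum_i|u_i^2-u_{*,i}^2|\le\eps$. The eigenvalue has relative error at most $\eps$, and the minimal energy is enclosed in an interval of length $b\eps^2$. A Euclidean error $tol$ in the eigenvector, as in \cite{HY}, is obtained with $\eps=tol^2$.
\end{remark}

\subsection{Quadratic convergence of NTI}
Let $J_*=J(u_*,\lambda_*)$, which is positive definite by Lemma \ref{lem:basic}(a), and define
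\[
\kappa=\max\Big\{1,\ \sup_{x\ne0}\frac{\|x\|_4^2}{\ip x{J_*x}}\Big\},\qquad\Gamma=64\kappa^2\Theta^3,\qquad t_k=\max\{M_k,g_k^{1/4}\}.
\]
The algorithm does not need to know $\kappa$.

\begin{theorem}\label{thm:quad}
Consider the exact version of NTI. If $k$ is not final and $\Gamma t_k\le1$, then $t_{k+1}\le\Gamma t_k^2$. Moreover,
\[
K\le34+8\log_2(\kappa\Theta^2)+\log_2\log_2(1/\eps).
\]
\end{theorem}
\begin{proof}
Write $t=t_k$ and $\eta_k=\lambda_k-\lambda_*$. By Lemma \ref{lem:basic}(b), $\eta_k\le\Theta t\le1/(2\kappa)$. Since $J_*\succeq\kappa^{-1}I$, every admissible pair with $\lambda\le\lambda_k$ has $J\succeq J_*-\eta_kI\succeq\frac12J_*$. For these pairs,
\begin{equation}\label{sob}
\|x\|^2\le\|x\|_4^2\le2\kappa\ip x{Jx}\qquad(x\in\mathbb R^n).
\end{equation}
Let $e^{(l)}$ be the difference between the $l$th Newton iterate in iteration $k+1$ and $u(\lambda_{k+1})$, so that $e^{(0)}=u_k-u(\lambda_{k+1})$. We claim that
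\begin{equation}\label{e0}
\|e^{(0)}\|_4^2\le5\kappa\Theta t^2 .
\end{equation}
If $k$ is not accepted, \eqref{left1} with $\lambda'=\lambda_k$ and \eqref{sob} give $\|e^{(0)}\|_4^2\le6\kappa g_k\le6\kappa t^4$, which implies \eqref{e0}. If $k$ is accepted, then $g_k\le\Theta M_k^2/49$ by \eqref{qlow}. For $e=u_k-u_*$, inequality \eqref{left1} with $\lambda'=\lambda_*$ gives
\begin{equation}\label{e}
\|e\|_4^2\le2\kappa(3g_k+2\eta_kM_k)\le5\kappa\Theta t^2 .
\end{equation}
Now \eqref{e0} follows from $0\le e^{(0)}\le e$.

By Theorem \ref{thm:newton}(d) and \eqref{sob}, $9\kappa\|e^{(l+1)}\|_4^2\le(9\kappa\|e^{(l)}\|_4^2)^2$. The correction $z$ of the third Newton step satisfies $0\le z\le e^{(2)}$. So Theorem \ref{thm:newton}(c) gives
\begin{equation}\label{gnext}
g_{k+1}\le3\|e^{(2)}\|_4^2\le\tfrac13(45\kappa^2\Theta t^2)^4 ,
\end{equation}
and hence $g_{k+1}^{1/4}\le\Gamma t^2$.

It remains to bound $M_{k+1}$. If $k$ is not accepted, then $M_{k+1}\le\bar M_k<\sqrt{50g_k}\le8t^2$. Suppose that $k$ is accepted, and put $p=J(u_k,\lambda_k)^{-1}u_k>0$. By \eqref{id3}, $J(u_k,\lambda_k)e\ge\eta_ku_*$. Thus $\ip{u_k}e\ge\eta_k(q_k-\ip pe)$. Since $M_k=2\ip{u_k}e-\|e\|^2$, we get
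\[
\eta_k-\frac{M_k}{2q_k}\le\frac{2\eta_k\ip pe+\|e\|^2}{2q_k}\le10\kappa\Theta^{5/2}t^2 .
\]
Here we used \eqref{qlow}, \eqref{e}, $\eta_k\le\Theta t$, and $\|p\|^2\le2\kappa q_k\le\kappa$, which follows from \eqref{sob}. In addition, $3g_k/(2M_k)\le\sqrt{\Theta g_k}\le\sqrt\Theta\,t^2$. Therefore $\eta_{k+1}\le11\kappa\Theta^{5/2}t^2$. Finally, \eqref{left2}, $q_{k+1}\le1/2$, \eqref{gnext} and $45\kappa^2\Theta t^2\le1$ give
\[
M_{k+1}\le\eta_{k+1}+\sqrt{3g_{k+1}/2}\le11\kappa\Theta^{5/2}t^2+45\kappa^2\Theta t^2\le\Gamma t^2 .
\]
This proves the first assertion.

For the second, let $\eps_0=1/(4\Gamma^2)$. By Theorem \ref{thm:main}, a run with tolerance at least $\eps_0$ stops within $33+8\log_2(\kappa\Theta^2)$ iterations. So assume $\eps<\eps_0$, and let $k_0$ be the final index of the run with tolerance $\eps_0$. The two runs make the same decisions while $M_k>\eps_0m$. Once $M_k\le\eps_0m$, an index rejected with tolerance $\eps_0$ is also rejected with tolerance $\eps$. Hence both runs produce the same pairs up to index $k_0$.

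At that index, $M_{k_0}\le\eps_0$ and $g_{k_0}\le\eps_0^2$, so $\Gamma t_{k_0}\le1/2$. The first assertion gives $\Gamma t_{k_0+i}\le2^{-2^i}$ for as long as the run continues. When $\Gamma t_k\le\eps$, we have $t_k\le\eps m/64$, and the algorithm stops. Thus $K\le k_0+\lceil\log_2\log_2(1/\eps)\rceil$.
\end{proof}

\subsection{The cost of the linear systems}
If one linear system costs $T$ flops, for instance by the block tridiagonal factorization used in \cite{HY}, then the solves in NTI cost at most $T$ times \eqref{new}. For a general sparse $B$ we can use the following result of Spielman and Teng \cite{ST}. There are an absolute constant $c_0$ and a randomized algorithm that, given a positive definite weakly diagonally dominant matrix $S$, a vector $F$ and $0<\xi'\le1/2$, approximates $S^{-1}F$ with relative error $\xi'$ in the $S$-norm in expected time $O(\nnz(S)\log^{c_0}n\,\log(1/\xi'))$. Here $\nnz$ is the number of nonzero entries. As in \cite{AJSS}, we reach such matrices by a diagonal scaling.

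\begin{theorem}\label{thm:linear}
Let $\Lambda=1+\max_iB_{ii}$ for the scaled matrix $B$. In exact arithmetic, a randomized algorithm computes $u>0$ with $\|u^2-u_*^2\|_1\le\eps m$ in an expected number of
\[
O\big(\nnz(B)\,\log^{c_0}n\ \log^2(n\Lambda\Theta/\eps)\big)
\]
operations.
\end{theorem}
\begin{proof}
Replacing $b$ by $4b$ changes neither the problem, the accuracy requirement, nor the order of the bound. So we may assume $\lambda_*\le1/4$.

We first perturb $B$ so that the ground state has no extremely small entries. Let $L$ be the graph Laplacian of the star that joins index $1$ to all other indices. Put $\tau=(\eps m)^2/8$ and $B'=B+\tau L$, and use primes for the quantities belonging to $B'$ with the same $m$. The matrix $B'$ satisfies our standing assumptions, and $\nnz(B')=O(\nnz(B))$. Since $0<u_*\le\one$, we have $\ip{u_*}{Lu_*}\le1$, and hence
\[
E(u_*')\le E'(u_*')\le E'(u_*)\le E(u_*)+\tau .
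\]
This has two consequences. First, $\lambda_*'m\le2E'(u_*')\le2\lambda_*m+2\tau\le m$, so NTI applies to $B'$. Second, Lemma \ref{lem:basic}(c) for the pair $(u_*,\lambda_*)$ gives $\|(u_*')^2-u_*^2\|_1\le\sqrt{2\tau}=\eps m/2$. It therefore suffices to run the inexact version for $B'$ with tolerance $\eps/2$.

Let $\Lambda'=1+\max_iB_{ii}'\le\Lambda+n$. Row $i$ of the equation for $u_*'$ gives $|B_{ij}'|u_{*,j}'\le\Lambda'u_{*,i}'$ for $j\ne i$. Some entry of $u_*'$ is at least $\sqrt m$. Following at most two edges of the star, we see that every entry is at least
\[
\omega=\sqrt m\,(\tau/\Lambda')^2 .
\]
All admissible pairs for $B'$ thus satisfy $u\ge\omega\one$ and $2\omega^2I\preceq J\preceq3\Lambda'I$.

We must solve $Jx=F$ for $F=2u^3$ or $F=u$. In both cases $\min_iF_i\ge\omega^3\max_iF_i$. The matrix $S=\diag(u)J\diag(u)$ has nonpositive off-diagonal entries and row sums $ur+2u^4>0$, so it is diagonally dominant. Put
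\[
\xi=\frac{(\eps m)^2}{10^5\Lambda'},\qquad\xi'=\frac{\xi\omega^4}{\sqrt{2n\Lambda'}} .
\]
Solving $S(x/u)=uF$ with accuracy $\xi'$ gives $x$ with relative error $\xi'$ in the $J$-norm. By the eigenvalue bounds for $J$, this implies $|Jx-F|\le\xi F$ entrywise. This condition can be checked, and the solver repeated if it fails. Then $y=x/(1-\xi)$ satisfies
\[
F\le Jy\le(1+3\xi)F,\qquad J^{-1}F\le y\le(1+3\xi)J^{-1}F .
\]

For $F=u$, the number $\ip uy$ lies in $[q,1.1q]$. For $F=2u^3$, we have
\[
r(y,\lambda)=Jy-2u^3+(2u+y)(u-y)^2\ge0 .
\]
Let $\tilde u$ be the entrywise minimum of $u$ and $y$. Since the off-diagonal entries of $B'$ are nonpositive, $r(\tilde u,\lambda)\ge0$. So $(\tilde u,\lambda)$ is admissible and $\tilde u\le u$. Moreover, $0\le\tilde u-u^+\le3\xi\one$, and the spectral norm of $B'-\lambda I$ is at most $2\Lambda'$. Therefore
\[
g(\tilde u,\lambda)-g(u^+,\lambda)\le3\xi(4\Lambda'+4)\le24\Lambda'\xi\le(\eps m/2)^2/400,
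\]
which is \eqref{inexact} for the tolerance $\eps/2$.

By Theorem \ref{thm:main} there are $O(\log(\Theta/\eps))$ solves, and $\log(1/\xi')=O(\log(n\Lambda\Theta/\eps))$. The bound follows.
\end{proof}

\section{Examples}\label{sec:ex}
The two examples below are analytic; no numerical experiments are reported.

\begin{example}\label{ex:cube}
Discretize the GPE on $[0,1]^d$, $d\le3$, with Dirichlet conditions, mesh size $h=1/(N+1)$, $N\ge2$, and $0\le V\le V_{\max}$. Before scaling, $n=N^d$, $\beta=\beta_0h^{-d}$ and $B=A+\diag(V)$, where $A$ is the standard $(2d+1)$-point negative Laplacian. The lowest eigenvector $x$ of $A$ with $x^Tx=1$ satisfies $x^TAx\le d\pi^2$ and $\sum_ix_i^4=(3h/2)^d$. By \eqref{b}, we may take
\[
b=2d\pi^2+2V_{\max}+(3/2)^d\beta_0,\qquad\text{and then}\qquad\Theta\le\Big(\frac32\Big)^d+\frac{2(d\pi^2+V_{\max})}{\beta_0}.
\]
The bound of Theorem \ref{thm:main} is therefore uniform in $h$, and also uniform in $\beta_0\ge1$.
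\end{example}

\begin{proposition}\label{prop:mesh}
In Example \ref{ex:cube}, $\kappa$ is bounded in terms of $d$, $\beta_0$ and $V_{\max}$ only. Hence the exact version of NTI stops within $C+\log_2\log_2(1/\eps)$ iterations, with $C$ independent of $h$ and $\eps$.
\end{proposition}
\begin{proof}
We use a heat kernel comparison in the manner of Davies and Simon \cite{DS}. Let $\varphi_j$, $j\in\{1,\dots,N\}^d$, be the sine eigenvectors of $A$, with $\|\varphi_j\|=1$ and eigenvalues $\mu_j$. Let $(\varphi,\mu)$ be the lowest eigenpair. From $|\sin i\theta|\le i\sin\theta$ on $[0,\pi]$ and $\sin(\pi t/2)\ge t$ on $[0,1]$ we get
\[
|\varphi_j|\le j_1\cdots j_d\,\varphi,\qquad\mu_j-\mu\ge4\sum_{i=1}^d(j_i^2-1).
\]
Since $\big(\sum_{i\ge1}i^2e^{-4(i^2-1)}\big)^3<3/2$, expansion in this basis shows that every $y>0$ satisfies
\[
\tfrac12\alpha\varphi\le e^{-A}y\le\tfrac32\alpha\varphi,\qquad\alpha=e^{-\mu}\ip y\varphi .
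\]
Suppose in addition that $|Ay|\le Ry$. As $e^{-tA}$ is entrywise nonnegative, differentiating $e^{-tA}y$ gives $e^{-R}y\le e^{-A}y\le e^Ry$. Together these bounds imply $y\ge\gamma\|y\|\varphi$ with $\gamma=\frac13e^{-2R}$.

Let $\sigma$ be the smallest eigenvalue of $J_*$, with eigenvector $\psi>0$, $\|\psi\|=1$. From $J_*u_*=2u_*^3$ we have $\sigma\le2$. The equations for $u_*$ and $\psi$ then show that both vectors satisfy $|Ay|\le Ry$ with $R=V_{\max}+3b$. By Lemma \ref{lem:basic}(a),
\[
\sigma\ge2\ip{u_*^2}{\psi^2}\ge2m\gamma^4\|\varphi\|_4^4\ge2\gamma^4\beta_0/b .
\]
The discrete Sobolev inequality states that $\|x\|_4^2\le C_d\ip x{Ax}$ for $d\le3$, with $C_d$ independent of $h$; see, e.g., \cite[Lemma 2.2]{LZZ}. Since $A/b\preceq J_*+I\preceq(1+1/\sigma)J_*$, we conclude that $\kappa\le\max\{1,C_db(1+1/\sigma)\}$. Now apply Theorem \ref{thm:quad}.
\end{proof}

\begin{example}\label{ex:sharp}
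The logarithms in \eqref{new} are not artifacts of the proof. In the scaled setting, let $n=2$, $m\le1/4$, $a^2+s^2=2m$, $0<s\le a$ and $\tau=s^3/a$. Take
\[
B=\begin{bmatrix}1-a^2+\tau s/a&-\tau\\-\tau&1\end{bmatrix}.
\]
The row sums are positive, and $u_*=[a,s]^T$, $\lambda_*=1$. So the exact eigenvalue is known from the start. From $J_*\succeq2s^2I$ and $(J_*)_{22}=3s^2$ we get $\frac13s^{-2}\le\kappa\le s^{-2}$.

The second row of \eqref{newton} reads $3u_2^2u_2^+=2u_2^3+\tau u_1^+$, where the subscripts now denote entries. Hence $u_2^+\ge\frac23u_2$. After $l$ Newton steps from $\one$, we therefore have $M\ge\frac12\big((4/9)^l-s^2\big)$, and $M\le\eps m$ requires
\[
l\ge\log_{9/4}\Big(\tfrac13\min\{\Theta/\eps,\ \kappa\}\Big).
\]
Letting $s\to0$ shows that the order $\log(\Theta/\eps)$ in Theorem \ref{thm:main} is optimal among methods that start at $\one$ and take exact steps \eqref{newton} at admissible pairs. For the same class, the term $\log\kappa$ in Theorem \ref{thm:quad} cannot be omitted. This is not a lower bound for arbitrary algorithms.
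\end{example}

\section{Conclusion}\label{sec:con}
For the repulsive GPE discretized with a symmetric irreducible $M$-matrix, a safeguarded tangent step turns the product \eqref{old} into a single logarithm that involves no spectral gap. The same iteration converges quadratically when the solves are exact, and its inexact version leads to nearly linear arithmetic cost. The proofs use the sign pattern of $B$ and the cubic nonlinearity, so they do not cover rotating condensates or discretizations without the $M$-matrix property. Rounding errors and the practical performance of the method remain to be studied.

\end{document}
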